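# Column-and-Row Generation in Time Nearly Linear in the Numbers of Columns and Blocks for Linear Programs with Column-Dependent-Rows and Sparse Optima

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Simultaneous column-and-row generation is designed for linear programs in which new columns bring new blocks of linking constraints. It is used in the hope that a problem is easy when an optimal solution needs only a few columns. We prove a guarantee of this kind when the columns and blocks can be listed and each block is induced by one set of columns of bounded size. Suppose that there are $m$ global constraints and that some optimal solution uses at most $s$ columns, where $s$ is given. Let $\rho$ be a given lower bound on the positive column values at the vertices of the linking polytope. Our deterministic algorithm finds an $\varepsilon$-feasible, $\varepsilon$-optimal solution. Its running time is the number of columns and blocks times a polynomial in $s$, $m$, $1/\rho$, $\log(1/\varepsilon)$ and the encoding length of a single column or block. No submodularity, nondegeneracy or reduced cost margin is assumed, and the memory required is nearly linear in the number of columns. For quadratic set covering, $\rho=1/2$. For every fixed $s$, the dependence on $\rho$ can be removed. Without sparsity, the same class contains general linear programming up to arbitrary accuracy.

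**Keywords:** linear programming; column-and-row generation; column-dependent-rows; pricing subproblem; sparse solution; nearly linear time; quadratic set covering.

---

## 1. Introduction.

Column generation exploits the fact that an optimal solution of a large linear program (LP) often has few positive variables. When the number $m$ of rows is small, there are theorems to support this practice. Megiddo (1984) solves such problems in linear time for fixed $m$. The method of Clarkson (1995), applied to the dual, needs an expected $O(m\log n)$ scans of the $n$ columns and solves only restricted problems with $O(m^2)$ columns.

These results give little when the rows come with the columns. For instance, the linearized quadratic set covering (QSC) problem has, for each pair of columns $k,l$, a variable $x_{kl}\ge0$ of cost $2f_{kl}$ and the block of linking constraints

$$y_k+y_l-x_{kl}\le 1,\qquad y_k-x_{kl}\ge 0,\qquad y_l-x_{kl}\ge 0. \tag{1}$$

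Muter et al. (2013) identified the general class of problems with *column-dependent-rows* (CDR-problems). They gave an exact method whose pricing subproblem (PSP) anticipates the dual values of the missing rows.

That method need not benefit from a sparse optimum. Take one item covered by each of the columns $0,1,\dots,n$, with individual costs $f_{00}=1$ and $f_{kk}=n+1$ for $k\geq1$. Let $f_{0k}=0$ and $f_{kl}=-1$ for distinct $k,l\ge1$. Since $2x_{kl}\le y_k+y_l$, the unique optimal solution uses column $0$ alone. Yet at this solution the row-generating PSP of Muter et al. (2013, eq. (40)) has value $2-n$, and for $n\ge3$ it generates the entire formulation. The question is whether *some* method can always exploit the sparsity of an optimal solution.

We give such a method. Consider a CDR-problem with column set $K$, block set $E$ and $m$ global constraints, in which each block is induced by one set of at most $r$ columns, for a constant $r$. Suppose that an optimal solution uses at most $s$ columns. We solve the problem to accuracy $\varepsilon$ in time

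$$(|K|+|E|)\cdot\operatorname{poly}\big(s,\;m,\;1/\rho,\;L,\;\log(1/\varepsilon)\big).$$

Here $L$ bounds the encoding length of one column or block, and $\rho$ bounds from below the positive column values at the vertices of the linking polytope. Thus $\rho$ is independent of the costs and of the global constraints. The number of passes over the blocks is polynomial in the same parameters. For fixed $s$, no assumption on $\rho$ is needed.

The main tool is a new pricing procedure. It splits the problem into many tiny restricted problems, each solved exactly, which exchange bounded estimates of the dual values of the missing rows. We show that generating the rows whose estimates are large allows the bound on all remaining estimates to be halved. Repeated halving gives the logarithmic dependence on $\varepsilon$.

The result has limits. The bounds $s$ and $\rho$ are inputs, and the algorithm does not verify them. Columns available only through an oracle are not covered. The polynomial has large degree, and we make no claim about practical speed.

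Section 2 describes the model, gives examples and reviews the literature. The algorithm is developed and analyzed in Section 3 and applied in Section 4. The dependence on $\rho$ is removed for fixed $s$ in Section 5, and Section 6 concludes.

## 2. CDR-Problems with Sparse Solutions.

We identify a block of linking constraints with the set $e\subseteq K$ of columns that induces it, and write $y_e=(y_k)_{k\in e}$. The master problem is

$$
\begin{array}{llll}
(\mathbf{MP})\quad&\text{minimize} & \sum_{k\in K}c_ky_k+\sum_{e\in E}d_e^{\top}x_e, &\\[2pt]
&\text{subject to} & \sum_{k\in K}A_ky_k+\sum_{e\in E}B_ex_e\ge a, &\text{(MP-g)}\\[2pt]
&& C_ey_e+D_ex_e\ge b_e,\quad e\in E, &\text{(MP-l)}\\[2pt]
&& 0\le y_k\le 1,\ k\in K,\qquad x_e\ge0,\ e\in E.&
\end{array}
$$

Each $x_e$ is a vector, and all data are integers. The $m$ *global constraints* (MP-g) and the costs are arbitrary. The word *column* always refers to a $y$-variable.

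**ASSUMPTION 2.1** *The blocks are distinct nonempty subsets of $K$ of size at most a constant $r$. The variables $x_e$ occur in the linking constraints of block $e$ only.*

**ASSUMPTION 2.2** *If $y_e\in[0,1]^e$ has a zero entry, then $C_ey_e\ge b_e$.*

**ASSUMPTION 2.3** *For every $k\in e$ and every component $x_{en}$ of $x_e$, block $e$ contains a row $C_{ik}y_k+D_ix_e\ge0$ with $C_{ik}>0$, $D_i\le0$ and $D_{in}<0$.*

These correspond to the three assumptions of Muter et al. (2013) when the columns are bounded and each block has one minimal variable set. We require redundancy on the whole unit box. Blocks with the same minimal variable set may be merged. Rows with several alternative minimal variable sets, as in multi-stage cutting stock, are outside our model.

For $S\subseteq K$, let $E(S)=\{e\in E: e\subseteq S\}$. The short restricted master problem SRMP$(S)$ keeps only the columns $S$ and the blocks $E(S)$. By the assumptions, its feasible solutions, extended by zeros, are exactly those of (MP) with $y$ supported in $S$. If $|S|\le s$, then $|E(S)|\le\sigma$, where

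$$\sigma:=s^r .$$

The *linking polytope* $\mathcal P$ is defined by all constraints of (MP) except (MP-g). Throughout, $s$ and $1/\rho$ are positive integers.

**Definition 2.1** *An $(s,\rho)$-solution is a feasible solution of (MP) that has at most $s$ positive columns and is a convex combination of points of $\mathcal P$ in which every positive column is at least $\rho$.*

If all positive columns at all vertices of $\mathcal P$ are at least $\rho$, then every feasible solution with at most $s$ positive columns is an $(s,\rho)$-solution. Its own entries may be arbitrarily small. For $0<\varepsilon\le 1/2$, a nonnegative vector $(y,x)$ is *$\varepsilon$-feasible* if it violates no constraint by more than $\varepsilon$.

Let $L$ bound $\log_2(|K|+|E|)$ and the encoding lengths of $a$, of each $(c_k,A_k)$, and of each $(d_e,B_e,C_e,D_e,b_e)$. We write *poly* for a polynomial in $s,m,1/\rho,L,\log(1/\varepsilon)$ that depends only on $r$. The columns are held in random access memory, and the blocks are read in sequential passes.

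**Definition 2.2** *A procedure is* efficient *if it is deterministic and uses $(|K|+|E|)\cdot\mathrm{poly}$ bit operations, $|K|\cdot\mathrm{poly}$ bits of working memory and $\mathrm{poly}$ passes.*

### 2.1 Illustrative Examples.

In QSC, the global constraints are the covering constraints and the blocks are (1). The assumptions hold with $r=2$. They continue to hold if only some pairs interact or if side constraints are added to (MP-g).

Our second example is the depot location and routing model of Muter et al. (2013, Section 5), with $m$ customers, a separate set $K$ of candidate depots, and listed routes. The global constraints express the demands. The tours $N_k$ from depot $k$ and the routes $N_{kl}$ from $k$ to $l$ satisfy

$$\sum_{n\in N_k}x_n\le v_ky_k,\qquad \sum_{n\in N_{kl}}x_n\le v_{kl}y_k,\qquad \sum_{n\in N_{kl}}x_n\le v_{kl}y_l,\qquad 0\le x_n\le1, \tag{2}$$

where the fleet limits $v_k,v_{kl}$ are positive integers. Again the assumptions hold with $r=2$.

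The third example shows how large the class is. Consider

$$\min\{c^\top y:\ Ay\ge a,\ My\ge0,\ 0\le y\le1\}, \tag{3}$$

where each row of $M$ has at most $r$ nonzeros. Every LP with bounded variables takes this form with $r=3$ and a single row in $A$. It suffices to introduce scaled partial sums and one variable fixed at $1$.

For each support $e$ of a row of $M$, introduce copies $x_{ek}$, $k\in e$. Let block $e$ consist of $x_{ek}\le y_k$ and $\rho x_{ek}\le y_l$ for $k,l\in e$, together with the rows of $M$ with support $e$ written in the copies. Add the global constraint

$$\sum_{e\in E}\sum_{k\in e}(y_k-x_{ek})\le\rho r|E|,$$

and relax each row of $Ay\ge a$ by $\rho$ times its $\ell_1$-norm. The result satisfies our assumptions.

A feasible $z$ of (3) gives a feasible solution of this CDR-problem. Set $x_{ek}=z_k$, and set $y_k=\max(z_k,\rho)$ on the support of $z$ and on all variables sharing a row of $M$ with it. Conversely, in any feasible solution each copy is within $\rho r|E|$ of its original. For small $\rho$, the two problems therefore agree to any desired accuracy. Hence CDR-problems with $r=3$ and no sparsity are as hard as general linear programming.

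### 2.2 Related Literature.

Column-and-row generation was first developed for individual applications (Zak, 2002; Avella et al., 2007; Feillet et al., 2010). General frameworks are due to Muter et al. (2013, 2018), Sadykov and Vanderbeck (2013) and Spliet (2024). These works establish optimality at termination. To our knowledge, they do not bound the work by the sparsity of an optimal solution.

General LPs with $n$ variables can be solved to high accuracy in about matrix multiplication time (Cohen et al., 2021; arXiv:2612.24403), which is at least $n^2$. Clarkson's method and its extensions (Objois and Vladu, 2025) need one dimension of the constraint matrix to be small, whereas both are large in (MP). Nearly linear time methods for packing, covering and facility location (Young, 2014) depend polynomially on $1/\varepsilon$. The streaming interior point method of Liu et al. (2023) uses a number of passes that grows as the square root of the dimension.

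Pairwise structure admits faster methods. Jiang et al. (2025, 2026) obtain nearly linear time on sufficiently dense instances with two variables per term. The Lagrangian relaxation of QSC is a minimum cut problem (Hammer et al., 1984), to which the algorithm of Chen et al. (2022) applies. For QSC, our contribution is therefore mainly the bound on passes and memory. For general blocks with $r\ge3$, we know of no earlier nearly linear time bound, even for arbitrary fixed $s$.

The closest work in technique is that of Graur et al. (2023). They minimize a submodular function with a sparse minimizer using nearly linearly many evaluations. We take from them the plan of computing coarse dual solutions by a first-order method, truncating subgradients, deducing precedence arcs, and discarding elements that imply too many others. Such arcs were used earlier by Iwata et al. (2001) and Dadush et al. (2021). Those works exploit arcs through extensions of submodular functions on ring families, which are unavailable for general blocks. Our replacement is the decomposition in Lemmas 3.2 and 3.4. The row generation scheme of Section 3.3 also appears to be new.

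The remaining tools are standard. They are multiplicative weights (Arora et al., 2012), the ellipsoid method with an inexact pricing oracle (Karmarkar and Karp, 1982; Carr and Vempala, 2002), and color coding (Alon et al., 1995).

## 3. Proposed Solution Method.

We first split the linking constraints into a homogeneous part and a remainder. Section 3.1 gives a pricing procedure for the homogeneous part, and Section 3.2 uses it to satisfy a short list of additional rows. Section 3.3 shows that a short list suffices to enforce the whole remainder, and ends with the main theorem.

Give each block an activity level $\tau_e$ and a private copy $\xi_e$ of $y_e$. Let $\mathcal C$ be the cone of nonnegative vectors $P=(y,(\tau_e,\xi_e,x_e)_{e\in E})$ satisfying

$$C_e\xi_e+D_ex_e\ge\tau_eb_e,\qquad \rho\tau_e\le\xi_{ek}\le\tau_e,\qquad k\in e\in E, \tag{4}$$

$$\xi_{ek}\le y_k,\qquad k\in e\in E. \tag{5}$$

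By Assumption 2.3, every variable of block $e$ is at most $2^Ly_k/\rho$ for each $k\in e$. In particular, a block vanishes if one of its columns does. We call $P\in\mathcal C$ *small* if it has at most $s$ positive columns, all with values in $[\rho,1]$.

Put $\mu_{ek}=\tau_e-\xi_{ek}\ge0$ and $\nu_{ek}=y_k-\xi_{ek}\ge0$. The *completion rows* of block $e$ are

$$\mu_{ej}\le1-y_j,\qquad j\in e, \tag{6a}$$

$$\nu_{ek}+\sum_{j\in e\setminus\{k\}}\mu_{ej}\le\sum_{j\in e\setminus\{k\}}(1-y_j). \tag{6b}$$

Row (6a) rearranges to $\nu_{ej}\le1-\tau_e$. For every choice of $k\in e$, row (6b) rearranges to the same inequality $\sum_{j\in e}\nu_{ej}\le(|e|-1)(1-\tau_e)$.

Let $(y,x)\in\mathcal P$ have all positive columns at least $\rho$. Its *lift* is obtained by setting $(\tau_e,\xi_e)=(1,y_e)$ if all columns of $e$ are positive, and $(\tau_e,\xi_e)=(0,0)$ otherwise. The lift lies in $\mathcal C$ and satisfies (6). The next lemma gives a converse.

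**LEMMA 3.1** *If $P\in\mathcal C$ violates the rows (6) of block $e$ by at most $\delta$, then $(y_e,x_e)$ violates the linking constraints of $e$ by at most $(r+1)2^L\delta$.*

PROOF. The polytope $Q_e=\{v\in[0,1]^e:\sum_jv_j\le|e|-1\}$ has binary vertices, each with a zero entry. By Assumption 2.2, $C_ev\ge b_e$ on $Q_e$.

Let $\kappa=1-\tau_e+\delta$ and $\nu'_j=(\nu_{ej}-\delta)^+$. By (6a), $0\le\nu'_j\le\kappa$. If $\nu'\ne0$, then (6b) gives $\sum_j\nu'_j\le\sum_j\nu_{ej}-\delta\le(|e|-1)\kappa$. In either case $\nu'\in\kappa Q_e$, so $C_e\nu'\ge\kappa b_e$. Adding (4), we obtain

$$C_e(\xi_e+\nu')+D_ex_e\ge(1+\delta)b_e .$$

Each entry of $\xi_e+\nu'$ is within $\delta$ of the corresponding entry of $y_e$, and all coefficients are at most $2^L$ in absolute value. □

To meet the memory bound, we keep points of $\mathcal C$ in *compact form*. This is a description of $|K|\cdot\mathrm{poly}$ bits that contains $y$, and from which the variables of any block can be computed in poly time given the data of that block. The entries must have numerators and a common denominator of poly bits. Likewise, the coefficients of every linear function below have poly bits and are computed from the data of each column or block as it is read.

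### 3.1 Pricing Subproblem.

We are given a linear function $q$ and a rational tolerance $\gamma>0$ of poly bits. The PSP is as follows.

> If some small point $\zeta$ has $q(\zeta)\le-\gamma$, find $P\in\mathcal C$ with $q(P)<0$.

The point $P$ need not be small.

We maintain a directed graph whose nodes are the columns and the blocks. It always has the arcs $e\to k$ for $k\in e$. The procedure adds arcs of the form $k\to e$, with the intended meaning that if $\zeta$ uses $k$, then it uses every column of $e$. It also deletes nodes, whose variables are then fixed at zero. All sums below run over undeleted nodes.

Let $T_k$ be the set of nodes reachable from column $k$, including $k$. A strongly connected component is called a *class*. The row (5) with index $(e,k)$ is *generated* if $e$ and $k$ lie in the same class, and *missing* otherwise. Since $e\to k$ is an arc,

$$(e,k)\text{ is missing}\quad\Longrightarrow\quad e\notin T_k. \tag{7}$$

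The procedure runs in phases. Each phase has a scale $V>0$ and starts with the following invariant.

**(I1)** For each column $k$, the set $T_k$ contains at most $s$ columns. We hold a point $R_k\in\mathcal C$, supported on $T_k$, in which $y_k\ge1$ and for which $q(R_k)\le V$.

Initially $T_k=\{k\}$, $R_k$ is the unit vector of $y_k$, and $V=\max\{1,\max_kq(R_k)\}$.

For a class $\Gamma$, let $\mathcal C_\Gamma$ be the cone of nonnegative vectors supported on $\Gamma$ that satisfy (4) and the generated rows. Given a *trial vector* $\hat y\ge0$, the *class problem* is the LP

$$\min_{P_\Gamma\in\mathcal C_\Gamma}\quad q(P_\Gamma)+V\sum_{k\in\Gamma}(\hat y_k-y_k)^++V\sum_{\substack{(e,k)\text{ missing}\\ e\in\Gamma}}(\xi_{ek}-\hat y_k)^+ . \tag{8}$$

A class is either a single block or a subset of some $T_k$, so (8) has size poly. The penalties in (8) are large enough to pay for repairing all missing rows.

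**LEMMA 3.2** *For each class let $P_\Gamma\in\mathcal C_\Gamma$ have objective value $f_\Gamma$ in (8). Let $y,\xi$ denote the entries of $\sum_\Gamma P_\Gamma$, and put*

$$\Delta_k=(\hat y_k-y_k)^++\max_{e:\,(e,k)\text{ missing}}(\xi_{ek}-\hat y_k)^+,$$

*where an empty maximum is zero. Then $P=\sum_\Gamma P_\Gamma+\sum_k\Delta_kR_k$ lies in $\mathcal C$, and $q(P)\le\sum_\Gamma f_\Gamma$.*

PROOF. Every summand satisfies (4) and the generated rows. A missing row $(e,k)$ is violated by at most $\Delta_k$ in $\sum_\Gamma P_\Gamma$. Every $R_l$ satisfies this row, and $R_k$ has slack at least $1$ in it by (7). Hence $P\in\mathcal C$. Finally, $\sum_k\Delta_kq(R_k)\le V\sum_k\Delta_k$, which is at most the total of the penalty terms in (8). □

Suppose that all class problems are bounded. Write $Vt^+=\max_{0\le v\le V}vt$ in each penalty term and apply LP duality. This yields multipliers $\alpha_k\in[0,V]$ for the columns and $w_{ek}\in[0,V]$ for the missing rows such that

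$$q(P_\Gamma)\ \ge\ \sum_{k\in\Gamma}\alpha_ky_k-\sum_{\substack{(e,k)\text{ missing}\\ e\in\Gamma}}w_{ek}\xi_{ek}\qquad\text{for all }P_\Gamma\in\mathcal C_\Gamma. \tag{9}$$

We set $w_{ek}=0$ for generated rows. The optimal values of the class problems then add up to $\sum_k\hat y_k(\alpha_k-\sum_{e\ni k}w_{ek})$.

Define

$$W=(\sigma+1)V,\qquad\lambda=\frac{\rho^2V}{4s^2\sigma},\qquad\eta=\frac{\lambda}{4W^2},\qquad I=\Big\lceil 16L\,(W/\lambda)^2\Big\rceil,$$

and the truncated reduced costs

$$g_k=\max\Big\{-W,\ \alpha_k-\sum_{e\ni k}w_{ek}\Big\}.$$

Note that $I$ is poly and does not depend on $V$. To keep numbers short, we compute an approximation $\hat g_k$ by the same formula, after rounding $\alpha_k$ up and each $w_{ek}$ down to multiples of $\lambda/(2|E|+2)$. Then $g_k\le\hat g_k\le g_k+\lambda/2$ and $|\hat g_k|\le W$.

A phase consists of three steps. A bar denotes the average over the $I$ iterations of Step 1.

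1. *Estimate the dual values.* Set $\hat y=\mathbf 1$ and repeat the following $I$ times. Solve all class problems. If one is unbounded, or if $\sum_k\hat g_k\hat y_k<0$, there are feasible solutions of the class problems whose values have a negative sum. In that case return the point given by Lemma 3.2. Otherwise set $\hat y_k\leftarrow\hat y_k(1-\eta\hat g_k)$ for all $k$.

2. *Generate rows.* If $V\le\gamma$, report failure. Otherwise add the arc $k\to e$ whenever $\bar w_{ek}>s\lambda/\rho$.

3. *Halve the scale.* In the new graph, call a column $k$ *good* if $T_k$ contains at most $s$ columns and some $R\in\mathcal C$ supported on $T_k$ has $y_k\ge1$ and $q(R)\le V/2$. For each good $k$, take such a point as $R_k$. Delete every node from which a column that is not good can be reached. Set $V\leftarrow V/2$.

The deletions do not change $T_k$ for a surviving column $k$, so (I1) holds for the next phase.

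**LEMMA 3.3** *If Step 1 ends without returning a point, then $\bar g_k\ge-\lambda$ for every column $k$.*

PROOF. The entries of $\hat y$ stay positive, and their sum does not increase. Thus $\hat y_k\le|K|$ at the end. Since $\ln(1-t)\ge-t-t^2$ for $|t|\le1/2$,

$$L\ \ge\ \ln|K|\ \ge\ -\eta\sum_{i=1}^{I}\hat g_k^{\,i}-I\eta^2W^2,$$

where $i$ indexes the iterations. The average of $\hat g_k$ is therefore at least $-L/(\eta I)-\eta W^2\ge-\lambda/2$. Now use $g_k\ge\hat g_k-\lambda/2$. □

For the analysis, fix a small point $\zeta$ with $q(\zeta)\le-\gamma$. Let $z$ be its $y$-part and $S$ the support of $z$. Then $\zeta$ is supported on the node set $S\cup E(S)$. The following invariant holds initially.

**(I2)** No node of $S\cup E(S)$ has been deleted, and no arc leaves this set.

The next lemma is the central step. It shows that every arc added at a column of $S$ is correct, and that these arcs suffice to halve the scale.

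**LEMMA 3.4** *Suppose that (I2) holds at the start of a phase and that Step 1 returns no point. Then $V>\gamma$, and (I2) holds at the end of the phase.*

PROOF. Throughout the proof, classes are those at the start of the phase. In each iteration define

$$h_k=\alpha_k-\sum_{e\in E(S),\,e\ni k}w_{ek},\qquad k\in S.$$

Since $|E(S)|\le\sigma$, we have $h_k\ge-\sigma V=-W+V$. Comparing $h_k$ with each of the two terms in the definition of $g_k$, and using $0\le w_{ek}\le V$, we obtain

$$h_k\ge g_k,\qquad\text{and}\qquad h_k-g_k\ge w_{ek}\ \text{ whenever }k\in e\notin E(S). \tag{10}$$

In particular, $\bar h_k\ge-\lambda$ by Lemma 3.3.

The restriction of $\zeta$ to a class $\Gamma$ belongs to $\mathcal C_\Gamma$. In $\zeta$ we have $\xi_{ek}\le z_k$, and $\xi_{ek}=0$ for $e\notin E(S)$. Summing (9) over all classes and averaging over the iterations gives

$$-\gamma\ \ge\ q(\zeta)\ \ge\ \sum_{k\in S}z_k\bar h_k\ \ge\ -s\lambda. \tag{11}$$

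Hence $V>s\lambda\ge\gamma$.

*No new arc leaves $S\cup E(S)$.* Each term of the sum in (11) is at least $-\lambda$, and the sum is negative. Thus $z_k\bar h_k\le(s-1)\lambda$, and so $\bar h_k\le(s-1)\lambda/\rho$ for $k\in S$. For $k\in S$ and $k\in e\notin E(S)$, relation (10) yields

$$\bar w_{ek}\le\bar h_k-\bar g_k\le(s-1)\lambda/\rho+\lambda\le s\lambda/\rho .$$

So Step 2 does not add the arc $k\to e$.

*Every column of $S$ is good.* Let $k\in S$, and let $T$ be the set $T_k$ after Step 2. We have just shown that $T\subseteq S\cup E(S)$, so $T$ has at most $s$ columns. No arc leaves $T$. Therefore $T$ is a union of classes and contains all columns of its blocks. The restriction $\zeta_T$ of $\zeta$ to $T$ thus lies in $\mathcal C$.

Sum the averaged inequalities (9) over the classes outside $T$. This gives

$$q(\zeta)-q(\zeta_T)\ \ge\ \sum_{l\in S\setminus T}z_l\bar h_l\ -\sum_{e\in E(S)\setminus T}\ \sum_{l\in e\cap T}\bar w_{el}z_l .$$

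The first sum is at least $-s\lambda$. The double sum has at most $s\sigma$ terms. For each of them $l\to e$ is not an arc, so $\bar w_{el}\le s\lambda/\rho$. Since $q(\zeta)<0$,

$$q(\zeta_T)\le s\lambda+s^2\sigma\lambda/\rho\le2s^2\sigma\lambda/\rho=\rho V/2 .$$

As $z_k\ge\rho$, the point $R=\zeta_T/z_k$ shows that $k$ is good.

Only columns of $S$ can be reached from $S\cup E(S)$, so none of these nodes is deleted. □

**PROPOSITION 3.1** *An efficient procedure either returns $P\in\mathcal C$ in compact form with $q(P)<0$, or reports failure. It does not fail if some small point has $q\le-\gamma$.*

PROOF. Correctness follows from Lemmas 3.2 and 3.4. The scale is halved in each phase, so there are poly phases, each with poly iterations. An iteration solves at most $|K|+|E|$ LPs of size poly. The trial vectors have a common denominator of poly bits because the $\hat g_k$ lie on a fixed grid.

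A column with more than $\sigma$ outgoing arcs reaches more than $s$ columns, so it is not good. Hence we record at most $\sigma+1$ arcs per column. The search for $T_k$ stops once $s+1$ columns have been seen, and the test for $R_k$ is an LP of size poly. Step 3 thus takes poly time per column.

We store only the blocks that have an incoming arc, of which there are at most $(\sigma+1)|K|$. Any other block is a class by itself, and it is deleted exactly when one of its columns is. Its primal and dual solutions can be recomputed from the stored trial vectors whenever it is read. Each iteration, and Step 2, therefore needs a constant number of passes.

It remains to give the returned point a short common denominator. When Step 1 returns, the sum of the class objectives is at most $-2^{-\mathrm{poly}}$. Indeed, $\sum_k\hat g_k\hat y_k$ has poly bits, and in the unbounded case the sum can be made at most $-1$ with all other $P_\Gamma$ equal to zero.

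If a vector has common denominator $D$, rounding its coefficient up to a multiple of $D2^{-p}$ makes all its entries multiples of $2^{-p}$. Apply this to each $P_\Gamma$, with coefficient $1$, and compute $\Delta_k$ for the resulting points. Then apply it to each term $\Delta_kR_k$. Lemma 3.2 still gives membership in $\mathcal C$, because the extra multiples of $R_k$ lie in $\mathcal C$. The bound on $q$ changes by at most $2^{\mathrm{poly}-p}$, where this poly does not depend on $p$. A sufficiently large $p=\mathrm{poly}$ preserves $q(P)<0$. □

### 3.2 Master Problem with Few Rows.

We next impose a short list of rows $\Phi(P)\ge0$, where $\Phi$ is an affine map with $m'=\mathrm{poly}$ components. Let $\delta\in(0,1/2]$ have poly bits, and put $\mathcal D=\{P\in\mathcal C:\sum_ky_k\le s\}$.

**PROPOSITION 3.2** *An efficient procedure either returns $P\in\mathcal D$ in compact form with $\Phi(P)\ge-\delta\mathbf 1$, or reports failure. It does not fail if some convex combination of small points satisfies $\Phi\ge0$.*

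PROOF. Let $U$ be the standard simplex in $\mathbb R^{m'}$. Given $u\in U$, we first find $P\in\mathcal D$ with $u^\top\Phi(P)\ge-\delta/2$.

Put $\kappa=-u^\top\Phi(0)-\delta/2$. If $\kappa\le0$, take $P=0$. Otherwise consider the linear function

$$q(P)=-u^\top\big(\Phi(P)-\Phi(0)\big)+\frac{\kappa}{s}\sum_ky_k .$$

At a convex combination of small points with $\Phi\ge0$, its value is at most $u^\top\Phi(0)+\kappa=-\delta/2$. The same then holds at one of these small points. Proposition 3.1 returns $P$ with $q(P)<0$. Its $y$-part is nonzero, and after scaling to $\sum_ky_k=s$ we have $u^\top\Phi(P)>-\delta/2$. If the pricing procedure fails, we report failure.

Now run the central-cut ellipsoid method in the affine hull of $U$. A center outside $U$ is cut by a violated constraint of $U$. At a center $u^i\in U$, compute $P^i$ as above and cut with $u^\top\Phi(P^i)\le(u^i)^\top\Phi(P^i)$. If this cut is trivial, all entries of $\Phi(P^i)$ are equal, and we return $P^i$.

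For any $v>0$, this method produces an ellipsoid of volume at most $v$ containing all points of $U$ that satisfy all cuts. The number of steps and the lengths of the centers are polynomial in $m'$ and $\log(1/v)$ (Grötschel et al., 1988, Theorem 3.2.1).

Let $\Lambda=2^{\mathrm{poly}}\ge1$ bound $\|\Phi\|_\infty$ on $\mathcal D$, and put $t=\delta/(4\Lambda)$. Choose $v=2^{-\mathrm{poly}}$ smaller than the volume of a copy of $U$ scaled by $t$.

Suppose that no convex combination of the $P^i$ has $\Phi\ge-\delta\mathbf 1$. By the minimax theorem, some $u^0\in U$ satisfies $(u^0)^\top\Phi(P^i)<-\delta$ for all $i$. Then every $u\in(1-t)u^0+tU$ satisfies

$$u^\top\Phi(P^i)\le-\delta+2t\Lambda=-\delta/2\le(u^i)^\top\Phi(P^i).$$

This scaled simplex survives every cut, contrary to the choice of $v$. So the required combination exists, and an LP of size poly finds it. □

### 3.3 Row Generation.

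There are too many completion rows to pass them all to Proposition 3.2. We impose them on a short list $H$ of columns, aggregate the others, and average several solutions to remove the remaining violations.

Fix a cost threshold $\theta$. For $H\subseteq K$, the system $\Phi_H\ge0$ consists of (MP-g), the requirement that the cost is at most $\theta$, the rows (6) of all blocks in $E(H)$, and

$$\sum_{e\ni j}\mu_{ej}\le\sigma(1-y_j),\qquad j\in H, \tag{12}$$

$$\sum_{k\notin H:\ J\cup\{k\}\in E}\nu_{J\cup\{k\},k}\le s\sum_{j\in J}(1-y_j),\qquad J\subseteq H,\ |J|\le r-1. \tag{13}$$

The case $J=\emptyset$ is included in (13).

A lift with at most $s$ positive columns satisfies (12) and (13). Their left-hand sides have at most $\sigma$ and $s$ positive terms, respectively, and each term is bounded by (6). Lifting the points in Definition 2.1 therefore gives the following fact.

**(F)** If an $(s,\rho)$-solution with column support $S$ has cost at most $\theta$, then for every $H$ the system $\Phi_H\ge0$ is satisfied by a convex combination of small points whose positive columns lie in $S$.

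Let $P\in\mathcal D$ satisfy $\Phi_H(P)\ge-\delta\mathbf 1$. For $j\in H$ put $t_j=1-y_j+2\delta$, and write $t(J)=\sum_{j\in J}t_j$. By (12), $y_j\le1+\delta$, so $\delta\le t_j\le2$. Rows (12) and (13) imply

$$\sum_{e\ni j}\mu_{ej}\le\sigma t_j,\qquad\qquad\sum_{k}\nu_{J\cup\{k\},k}\le s\,t(J)\quad(J\ne\emptyset). \tag{14}$$

We say that $P$ *marks* a column $k\notin H$ if one of the following holds:

- (i) $y_k>\rho/8$;
- (ii) $\mu_{ej}>t_j/4$ for some block $e\ni k$ and some $j\in e\cap H$;
- (iii) $\nu_{ek}>t(J)/4$ for some block $e=J\cup\{k\}$ with $\emptyset\ne J\subseteq H$.

The number of marked columns has a bound that does not depend on $|H|$. This is what keeps $H$ short.

**LEMMA 3.5** *The point $P$ marks at most $8s/\rho+8rs\sigma+4s(2s)^{r-1}$ columns.*

PROOF. At most $8s/\rho$ columns satisfy (i). Let $H'=\{j\in H:y_j>1/2\}$, so that $|H'|\le2s$.

If (ii) holds with $j\notin H'$, then $\tau_e\ge\mu_{ej}>1/8$, and $y_k\ge\rho\tau_e$ gives (i). For each $j\in H'$, relation (14) allows at most $4\sigma$ blocks in (ii), each with at most $r$ columns.

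If (iii) holds with $J\not\subseteq H'$, then $y_k\ge\nu_{ek}>1/8$, which again gives (i). There are at most $(2s)^{r-1}$ relevant sets $J\subseteq H'$, and (14) allows at most $4s$ columns for each. □

Put $n=64s\sigma/\rho$. A *round* starts with $X=\emptyset$ and tries to compute points $P^1,\dots,P^n$ in turn. Each point is obtained from Proposition 3.2 for $\Phi_H$, with the columns of $X$ and their blocks fixed at zero. The columns that it marks are then added to $X$.

A plain average of these points may not suffice, because the values $t_j^i$ can differ by many orders of magnitude. We choose weights under which no single point dominates any $t_j$.

**LEMMA 3.6** *If a round produces all $n$ points, there is $\beta\in[0,1]^n$ with $\sum_i\beta_i\ge n/2$ and*

$$4\sigma\,\beta_it_j^i\le\sum_{l=1}^n\beta_lt_j^l,\qquad j\in H,\ i=1,\dots,n. \tag{15}$$

PROOF. Let $Q$ be the set of $j\in H$ with $y^i_j>1/2$ for at least $n/2$ indices $i$. Since $\sum_i\sum_jy_j^i\le ns$, we have $|Q|\le4s$.

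For $\kappa>0$, maximize $\sum_i\beta_i$ over $[0,1]^n$ subject to (15) for $j\in Q$ only, with $\kappa$ added to each right-hand side. If $\beta_i<1$ at the optimum, then some constraint $(j,i)$ is tight, since otherwise $\beta_i$ could be increased. For fixed $j$, each tight index contributes more than a fraction $1/(4\sigma)$ of $\sum_l\beta_lt_j^l$. So fewer than $4\sigma$ indices are tight for each $j$, and $\sum_i\beta_i\ge n-16s\sigma$.

Let $\kappa\to0$ and take a limit point. We obtain $\beta$ satisfying (15) on $Q$, with $\sum_i\beta_i\ge n-16s\sigma\ge n/2$.

For $j\in H\setminus Q$, more than $n/2$ indices have $t^l_j\ge1/2$. Their weights add up to at least $n/2-16s\sigma\ge16\sigma$. The right-hand side of (15) is then at least $8\sigma$, and the left-hand side is at most $8\sigma$. □

Such weights are found by an LP of size poly.

**LEMMA 3.7** *The average $P=\sum_i\beta_iP^i/\sum_i\beta_i$ has $y\le(1+\delta)\mathbf 1$ and violates no completion row of any block by more than $2r\delta$.*

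PROOF. The average satisfies $\Phi_H(P)\ge-\delta\mathbf 1$. This settles the columns of $H$ and the blocks of $E(H)$.

Once a column is marked, it and all its blocks vanish in the later points. So each inequality in (i), (ii) and (iii) holds for at most one index $i$. For $k\notin H$ this gives $y_k\le\rho/8+2s/n\le\rho/4$. Consequently, $\tau_e\le1/4$ for every block $e\not\subseteq H$.

Fix such a block and let $J=e\cap H$. For $j\in J$, the indices that do not satisfy the inequality in (ii) contribute at most $t_j/4$ to $\mu_{ej}$. The exceptional index has $\mu_{ej}^i\le\sigma t_j^i$ by (14), so it contributes at most $t_j/4$ by (15). The same argument applies to (iii), using $s\le\sigma$ and summing (15) over $J$. Thus

$$\mu_{ej}\le t_j/2\quad(j\in J),\qquad\qquad\nu_{ek}\le t(J)/2\quad\text{if }e=J\cup\{k\},\ J\ne\emptyset. \tag{16}$$

For $j\in J$, row (6a) holds within $2\delta$ by (16). For $k\in e\setminus H$, it holds because $\mu_{ek}+y_k\le1/2$.

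For (6b) there are three cases.

- If $e=\{k\}$, then (13) with $J=\emptyset$ gives $\nu_{ek}\le\delta$.
- If $e=J\cup\{k\}$ with $J\neq\emptyset$, then (16) gives $\nu_{ek}+\sum_{j\in J}\mu_{ej}\le t(J)\le\sum_{j\in J}(1-y_j)+2r\delta$.
- If $e$ has two columns $k,l\notin H$, then $\nu_{ek}+\mu_{el}\le1/2\le1-y_l$. Adding (6a) for the remaining columns of $e$ gives (6b) within $2r\delta$. □

We can now prove the main result.

**THEOREM 3.1** *Let (MP) satisfy Assumptions 2.1–2.3, and let $s$, $\rho$ and $\varepsilon$ be given. If an $(s,\rho)$-solution exists, a deterministic algorithm finds an $\varepsilon$-feasible solution whose cost exceeds that of every $(s,\rho)$-solution by at most $\varepsilon$. It uses*

$$(|K|+|E|)\cdot\mathrm{poly}\ \text{ bit operations},\qquad|K|\cdot\mathrm{poly}\ \text{ bits of working memory},\qquad\mathrm{poly}\ \text{ passes},$$

*where $\mathrm{poly}$ is a polynomial in $s,m,1/\rho,L,\log(1/\varepsilon)$ that depends only on $r$.*

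PROOF. Set $\delta=\varepsilon/(2r(r+1)2^L)$. To test a threshold $\theta$, start with $H=\emptyset$ and run at most $s+1$ rounds. If a call to Proposition 3.2 fails, end the round and set $H\leftarrow H\cup X$. If a round produces all $n$ points, the test succeeds and returns the $(y,x)$-part of their weighted average. By Lemmas 3.1 and 3.7, this vector is $\varepsilon$-feasible, and its cost is at most $\theta+\delta$.

Suppose that an $(s,\rho)$-solution with column support $S$ has cost at most $\theta$. By (F), a call can fail only if $X\cap S\ne\emptyset$. Since $X\cap H=\emptyset$, each failed round adds a new column of $S$ to $H$. At most $s$ rounds fail, so the test succeeds.

For any $\theta$, Lemma 3.5 bounds $|H|$ by a polynomial in $s$ and $1/\rho$. Hence $\Phi_H$ has poly rows. A test makes at most $(s+1)n$ calls to Proposition 3.2, and marking takes one pass per point. The test is therefore efficient.

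Finally, costs on $\mathcal P$ are bounded in absolute value by $2^{\mathrm{poly}}$. Bisect on $\theta$. Keep an upper end at which the test has succeeded, and a lower end that is below the cost of every $(s,\rho)$-solution. After poly tests the ends are within $\varepsilon/2$. The solution obtained at the upper end has the stated cost, and one last pass writes it out. □

If $|S|\le s$, then SRMP$(S)$ has encoding length polynomial in $s,m,L$. By Cramer's rule, there is a computable integer $\ell$, polynomial in $s,m,L$, such that every positive coordinate of each of its vertices is at least $2^{-\ell}$.

**COROLLARY 3.1** *Under Assumptions 2.1–2.3, the following hold for given $s$ and $\rho$.*

*a. If some optimal solution of (MP) is an $(s,\rho)$-solution, then an $\varepsilon$-feasible solution of cost at most the optimum plus $\varepsilon$ can be found efficiently.*

*b. Suppose also that the optimum is unique. Let $\chi\ge1$ be a given constant such that, for all $\varepsilon$, every solution as in part a is within $\chi\varepsilon$ of the optimum in the maximum norm. Then the exact optimum can be found efficiently, with $\log\chi$ in place of $\log(1/\varepsilon)$.*

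*c. Suppose that the mixed integer program obtained by requiring $y$ to be binary has an optimal solution with at most $s$ positive columns. Then a lower bound on its value can be found efficiently, with $\rho=1$, that is at least the least cost of an $\varepsilon$-feasible solution of (MP) minus $\varepsilon$. No sparsity of the LP optimum is needed.*

PROOF. Part a is immediate. For part b, choose $\varepsilon$ with $\chi\varepsilon<2^{-\ell-1}$. The $s$ largest columns of the output then include the support of the optimum, and we solve SRMP on them exactly. For part c, the integer optimum is an $(s,1)$-solution, so the cost of the output minus $\varepsilon$ is the required bound. □

A constant $\chi$ as in part b always exists (Hoffman, 1952).

## 4. Applications of the Proposed Method.

To apply Theorem 3.1, we only need to bound $\rho$. We do so for the first two examples of Section 2.1.

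### 4.1 Quadratic Set Covering.

For any set of interacting pairs, all vertices of the polytope defined by (1), $x\ge0$ and $0\le y\le1$ have coordinates in $\{0,\frac12,1\}$ (Padberg, 1989). So $\rho=1/2$, whatever the signs of the interactions.

**COROLLARY 4.1** *Consider the LP relaxation of QSC, possibly with restricted pairs, with $m$ covering and side constraints in total. If it has an optimal solution with at most $s$ positive columns, where $s$ is given, then it can be solved to accuracy $\varepsilon$ efficiently, with $\mathrm{poly}$ a polynomial in $s,m,L,\log(1/\varepsilon)$.*

Although the formulation may have $\Theta(|K|^2)$ linking rows, the memory is nearly linear in $|K|$, and the number of passes depends on $|K|$ only through $\log|K|$.

### 4.2 Depot Location and Routing.

Let $v$ be the largest fleet limit in (2). We claim that every positive column at a vertex of $\mathcal P$ is at least $1/v$.

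Suppose that $Y=\{k:0<y_k<1/v\}$ is nonempty at some point of $\mathcal P$. Multiply the columns of $Y$, and all variables of blocks meeting $Y$, by $1\pm t$ for a small $t>0$. In these blocks every $x_n$ is less than $1$. Their rows for columns in $Y$ are homogeneous and are preserved. Their rows for columns with $y_l\ge1/v$ are slack, and a block with a zero column has $x=0$. Both perturbed points therefore lie in $\mathcal P$, and the original point is not a vertex.

**COROLLARY 4.2** *If the LP relaxation with linking constraints (2) has an optimal solution using at most $s$ depots, where $s$ is given, then it can be solved to accuracy $\varepsilon$ efficiently, with $\mathrm{poly}$ a polynomial in $s,m,v,L,\log(1/\varepsilon)$.*

Here $L$ includes the list of routes between one pair of depots.

## 5. An Extension.

For general blocks, $1/\rho$ may be exponentially large. Assumptions 2.1–2.3 are preserved when columns are scaled down, so we can remove $\rho$ by guessing the orders of magnitude of the positive columns.

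**THEOREM 5.1** *Let (MP) satisfy Assumptions 2.1–2.3 and have a feasible solution with at most $s$ positive columns, where $s$ is given. A deterministic algorithm finds an $\varepsilon$-feasible solution whose cost exceeds that of every such solution by at most $\varepsilon$, in time*

$$(|K|+|E|)\cdot(s+m+L)^{O(s)}\cdot\big(1+\log(1/\varepsilon)\big)^{O(1)}.$$

*The implied constants depend only on $r$.*

PROOF. A cheapest solution with at most $s$ positive columns can be chosen as a vertex of some SRMP$(S)$ with $|S|\le s$. Its positive columns lie in $[2^{-\ell},1]$.

Naor et al. (1995) construct, in time $2^{O(s)}|K|\log|K|$, a family of $2^{O(s)}\log|K|$ maps $\varphi:K\to\{1,\dots,s\}$ such that each set of at most $s$ columns is mapped injectively by some member. For each $\varphi$ and each $(i_1,\dots,i_s)\in\{0,\dots,\ell\}^s$, substitute

$$y_k=2^{-i_{\varphi(k)}}y'_k,\qquad0\le y_k'\le1.$$

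Multiply the objective, (MP-g) and (MP-l) by $2^\ell$ to restore integrality. The new problem satisfies the assumptions, and its $\varepsilon$-feasible solutions give $\varepsilon$-feasible solutions of (MP).

For one of these choices, every positive column of the chosen vertex has $y_k'\in[1/2,1]$. The vertex is then an $(s,1/2)$-solution. Run the algorithm of Theorem 3.1 with $\rho=1/2$ for every choice, ignore the runs that fail, and return the cheapest output. □

For fixed $s$, this replaces the enumeration of about $|K|^s$ supports by a running time nearly linear in $|K|+|E|$, with no condition on the coefficients of the blocks beyond the three assumptions.

Two features of Theorems 3.1 and 5.1 have a reason. First, the output may have more than $s$ positive columns. Given a graph, take the blocks $x_{kl}\le y_k$, $x_{kl}\le y_l$ on its edges, and the global constraint $\sum x_{kl}\ge\binom s2$ with $s\ge2$. The feasible solutions with at most $s$ positive columns correspond exactly to the cliques of size $s$. Requiring such an output would mean finding a clique.

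Second, suppose that each variable of (3) occurs in a bounded number of rows of $M$. The embedding of Section 2.1 then turns a solution with $s$ positive entries into an $(O(s),\rho)$-solution. Replacing $1/\rho$ by $\log(1/\rho)$ in Theorem 3.1 would therefore give the same bound for all such LPs, with no CDR structure at all. We do not know whether this is possible.

## 6. Conclusions and Future Research.

We have shown that an optimal solution with few columns makes a listed CDR-problem with blocks of bounded order solvable to high accuracy in time nearly linear in the numbers of columns and blocks. The remaining factor is polynomial in the sparsity, the number of global constraints, the encoding length of a block and $1/\rho$. For fixed sparsity, $\rho$ plays no role. The proof rests on the defining property of the class, namely that a block is inactive until all its columns are positive. This property turns a large dual estimate on a missing row into a valid implication between columns.

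Three questions remain. The first is whether the dependence on $\rho$ can be made logarithmic for pairwise blocks while keeping the bound on passes. The second is which pricing oracles allow a similar guarantee when the columns cannot be listed. The third is whether the class decomposition of Section 3.1, combined with a stabilized master in place of the ellipsoid method, is competitive in computation.

## References

Alon, N., Yuster, R., and Zwick, U. (1995). Color-coding. *Journal of the ACM*, 42(4):844–856.

Arora, S., Hazan, E., and Kale, S. (2012). The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164.

Avella, P., Sassano, A., and Vasilev, I. (2007). Computational study of large-scale p-median problems. *Mathematical Programming*, 109(1):89–114.

Carr, R. and Vempala, S. (2002). Randomized metarounding. *Random Structures & Algorithms*, 20(3):343–352.

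Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., and Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. In *Proceedings of FOCS 2022*.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499.

Cohen, M. B., Lee, Y. T., and Song, Z. (2021). Solving linear programs in the current matrix multiplication time. *Journal of the ACM*, 68(1).

Dadush, D., Végh, L. A., and Zambelli, G. (2021). Geometric rescaling algorithms for submodular function minimization. *Mathematics of Operations Research*, 46(3):1081–1108.

Feillet, D., Gendreau, M., Medaglia, A. L., and Walteros, J. L. (2010). A note on branch-and-cut-and-price. *Operations Research Letters*, 38(5):346–353.

Graur, A., Jiang, H., and Sidford, A. (2023). Sparse submodular function minimization. In *Proceedings of FOCS 2023*. arXiv:2309.16632.

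Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

Hammer, P. L., Hansen, P., and Simeone, B. (1984). Roof duality, complementation and persistency in quadratic 0–1 optimization. *Mathematical Programming*, 28:121–155.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265.

Iwata, S., Fleischer, L., and Fujishige, S. (2001). A combinatorial strongly polynomial algorithm for minimizing submodular functions. *Journal of the ACM*, 48(4):761–777.

Jiang, S., Kapralov, M., Li, L., and Sidford, A. (2025). Generalized flow in nearly-linear time on moderately dense graphs. arXiv:2510.17740.

Jiang, S., Li, L., Sidford, A., and Zhang, C. (2026). Two-sparse finite-sum optimization. arXiv:2612.06765.

Karmarkar, N. and Karp, R. M. (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. In *Proceedings of FOCS 1982*, pages 312–320.

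Liu, S. C., Song, Z., Zhang, H., Zhang, L., and Zhou, T. (2023). Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. In *Proceedings of ICALP 2023*.

Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. *Journal of the ACM*, 31(1):114–127.

Muter, İ., Birbil, Ş. İ., and Bülbül, K. (2013). Simultaneous column-and-row generation for large-scale linear programs with column-dependent-rows. *Mathematical Programming*, 142(1–2):47–82. Equation and section numbers refer to the preprint of November 15, 2011.

Muter, İ., Birbil, Ş. İ., and Bülbül, K. (2018). Benders decomposition and column-and-row generation for solving large-scale linear programs with column-dependent-rows. *European Journal of Operational Research*, 264(1):29–45.

Naor, M., Schulman, L. J., and Srinivasan, A. (1995). Splitters and near-optimal derandomization. In *Proceedings of FOCS 1995*, pages 182–191.

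Objois, É. and Vladu, A. (2025). Adaptive sparsification for linear programming. arXiv:2510.08348.

Padberg, M. (1989). The Boolean quadric polytope: some characteristics, facets and relatives. *Mathematical Programming*, 45:139–172.

Sadykov, R. and Vanderbeck, F. (2013). Column generation for extended formulations. *EURO Journal on Computational Optimization*, 1:81–115.

*Solving linear programs in truly matrix multiplication time* (2026). Preprint, arXiv:2612.24403.

Spliet, R. (2024). A simple perspective on simultaneous column and row generation. *Operations Research Forum*, 5.

Young, N. E. (2014). Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs. arXiv:1407.3015.

Zak, E. (2002). Row and column generation technique for a multistage cutting stock problem. *Computers & Operations Research*, 29(9):1143–1156.
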